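# How Accurate Must a Transition Model Be? Sharp Moment Tolerances for Planning in Non-Gaussian Continuous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a transition model must be learned in order to plan among obstacles in a continuous stochastic domain. Consider a task of $n$ steps with non-degenerate noise of unit scale, and compete with the best policy that keeps a clearance $R$. Up to factors $n^{o(1)}$, the $j$-th moment of the transition must be known to within
$$\tau_j=R^{\,j-2}\,(R^2/n)^{2^{-j}},$$
and apart from a tail bound nothing else needs to be known. One policy, computed from the estimated moments alone, is then near-optimal for every system consistent with them. The true noise may be multi-modal or singular, and its shape may be chosen adversarially from the whole history. A matching lower bound shows that none of the tolerances can be relaxed.

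## 1 Introduction

A robot that pushes an object rarely sees Gaussian outcomes. Wang, Jegelka, Kaelbling and Lozano-Pérez [1] therefore plan with local mixture models, estimated on demand. They ask whether a single Gaussian would serve equally well, and give an experiment in which it does not. Their analysis assumes that the estimated density converges to the true one. It leaves open which features of a transition the planner needs, and to what accuracy.

The usual simulation lemmas are of little help here. They charge for model error at every step, in total variation, relative entropy or Wasserstein distance. A Gaussian fit to a bimodal law has constant error in all three. The resulting guarantee is either vacuous or requires a clearance of order $\sqrt n$, which is the size of the accumulated noise itself.

In this paper we prove a simulation lemma in terms of moments, and show that its tolerances are the correct ones.

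| Feature of the transition | Tolerable error |
|---|---|
| mean | $n^{-1/2}$ |
| covariance | $(R^2/n)^{1/4}$ |
| third moments | $R\,(R^2/n)^{1/8}$ |
| $j$-th moments | $R^{j-2}(R^2/n)^{2^{-j}}$ |

A moment whose tolerance is polynomially larger than one need not be learned at all. The planner is never told the true law, and the errors may depend on the state in any way. One consequence is that a Gaussian fit suffices at clearance $n^{1/10+\varepsilon}$, even if its covariance is wrong by $n^{-1/5}$. Another is that $n^{1+\varepsilon}$ samples per motion primitive suffice for all tasks at clearance $n^\varepsilon$, in every dimension and with no smoothness of the noise.

## 2 Related Work

**Learning.** The simulation lemma of Kearns and Singh [2] bounds the planning loss by the horizon times a one-step total variation error. Asadi et al. [3] use Wasserstein error for Lipschitz models. Closest to our formulation are the approximate simulation relations of Haesaert et al. [4], which transfer a policy at a price in both distance and probability; see also [5, 6]. Those relations couple the two systems one step at a time. Coupling increments directly in this way tolerates a covariance error of order $R/\sqrt n$. Our tolerance is the square root of that quantity.

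**Planning.** Matching means and covariances underlies Markov chain approximation [7], the iMDP planner [8] and Taylor approximations of value functions [9]. For Lipschitz rewards, Krylov [10] and Jakobsen et al. [11] obtain errors that in our units are $n^{1/3}$ with two matched moments and $n^{1/4}$ with three. They allow degenerate noise, which we do not. Sharper bounds exist for terminal rewards under non-degeneracy; see the discussion in [12, App. D.4]. All these results compare optimal values for specified noise laws. They do not give one policy for an unknown law under obstacle constraints.

Our planner is robust dynamic programming [13, 14] with a moment ambiguity set, as used for safety by Yang [15]. The recursion is not new. Our contribution is to determine when this worst-case policy is nearly as good as one that knows the true system.

**Coupling.** The Komlós–Major–Tusnády coupling [16] has logarithmic error, but it needs independent increments and looks into the future, so a controller cannot use it. Martingale couplings are studied in [17, 18] and causal couplings in [19]. Our proof uses Lindeberg's replacement argument, exponential tilting and Edgeworth corrections. It also borrows the idea of maintaining the conditional law of a hidden variable [20], and that of routing mass along canonical paths [21]. Its main step, Claim 1.2, prescribes conditional moments without any independence or density assumption.

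## 3 Problem formulation

A state $s=(\theta,x)$ consists of a robot configuration $\theta\in\mathbb R^{d_0}$ and an object position $x\in\mathbb R^d$. The action space $A$ is a Borel subset of a Euclidean space. From a fixed state $s_0$, the dynamics are
$$\theta_{t+1}=\Phi(\theta_t,a_t),\qquad x_{t+1}=x_t+\mu(s_t,a_t)+\zeta_t,$$
where $\Phi$ is known and continuous.

Fix $k\ge2$ and $K\ge10$. A *model* consists of a continuous mean $\mu(s,a)$, continuous moment tensors $M_2(s,a),\dots,M_k(s,a)$ with $M_2\succeq I/K$, and error bounds $\Delta_1,\dots,\Delta_k\ge0$. Put $M_1=0$. Let $\mathcal U(s,a)$ be the set of laws of $\zeta$ such that
$$\mathbb E\,e^{|\zeta|/K}\le2,\qquad |\mathbb E\,\zeta^{\otimes j}-M_j(s,a)|\le\Delta_j\quad(1\le j\le k).$$
We assume this set is nonempty. A *consistent system* chooses the law of $\zeta_t$ from $\mathcal U(s_t,a_t)$, as an arbitrary Borel function of the history and the current action. Moments above order $k$ are not modeled, and we set $\Delta_j=1$ for $j>k$.

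Fix a clearance $R\in[1,\sqrt n]$. We require that moving $x$ by at most $R$ changes $\mu$ by at most $\Delta_1$ and each $M_j$ by at most $\Delta_j$. Thus the $\Delta_j$ bound both the estimation error and the local variation of the model. The requirement is automatic for location-invariant models such as the pushing model of [1].

A *task* $\mathcal T=(\mathcal F,\mathcal G)$ is a pair of Borel sets of states. A run succeeds if $s_t\in\mathcal F$ for all $t\le n$ and $s_n\in\mathcal G$. Policies may be randomized and history-dependent. Write $V_P^\pi(\mathcal T)$ for the success probability of policy $\pi$ in system $P$, and $V_P^*(\mathcal T)$ for its supremum over $\pi$.

The task $\mathcal T^R=(\mathcal F^R,\mathcal G^R)$ replaces both sets by their open $R$-neighborhoods. One should think of $\mathcal T^R$ as the physical task. A benchmark policy that solves $\mathcal T$ keeps a clearance $R$ in it.

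## 4 Our method: MRDP

We call the planner Moment-Robust Dynamic Programming (MRDP).

### 4.1 Backups from estimated moments

The input is a model as in Sec. 3. For $k=2$ it is a Gaussian fit with error bars. No density is estimated.

> **Algorithm 1: MRDP**
>
> 1. Set $W_n=\mathbf 1_{\mathcal F^R\cap\mathcal G^R}$.
> 2. For $t=n-1,\dots,0$, set
> $$U_t(s,a)=\min_{P\in\mathcal U(s,a)}\int W_{t+1}\big(\Phi(\theta,a),\,x+\mu(s,a)+\zeta\big)\,P(d\zeta),$$
> $$W_t(s)=\mathbf 1_{\mathcal F^R}(s)\,\sup_{a\in A}U_t(s,a).$$
> 3. Return a policy $\hat\pi$ that maximizes $U_t(s,\cdot)$ to within $2^{-n}$.

### 4.2 The worst consistent system

The laws with $\mathbb Ee^{|\zeta|/K}\le2$ form a weakly compact set on which all moments are continuous. Hence $\mathcal U$ has a closed graph. Minimizing a lower semicontinuous function over the sections of such a graph preserves lower semicontinuity and admits a Borel minimizer [22, Prop. 7.33]. By induction, $U_t$ and $W_t$ are lower semicontinuous. The supremum over actions then equals a supremum over a countable subset, so $\hat\pi$ can be chosen Borel.

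Let $P^\circ$ be the system that always uses the minimizing law. Backward induction gives, for every consistent $P$,
$$V_P^{\hat\pi}(\mathcal T^R)+n2^{-n}\ \ge\ W_0(s_0)\ \ge\ V^*_{P^\circ}(\mathcal T^R).\tag{1}$$
To analyze MRDP it therefore suffices to construct a good controller for $P^\circ$, and that controller may know $P^\circ$.

## 5 Theoretical analysis

Thm. 1 bounds the loss of MRDP, and Thm. 2 shows that its tolerances cannot be improved by any planner. Define
$$\mathcal E=\max_{1\le j\le k+1}\Big(\frac{\Delta_j}{\tau_j}\Big)^{2^{j-1}}=\frac{\sqrt n}{R}\max_{1\le j\le k+1}\big(\Delta_jR^{2-j}\big)^{2^{j-1}}.$$

**Theorem 1 (Error bound for MRDP).** *For every $\varepsilon>0$ there is a constant $C=C(d,k,K,\varepsilon)$ such that, for every task and any two consistent systems $P$ and $Q$,*
$$V_P^{\hat\pi}(\mathcal T^R)\ \ge\ V_Q^*(\mathcal T)-Cn^\varepsilon\mathcal E .$$

Taking $Q=P$ compares MRDP with the optimal policy of the true system. Taking $Q$ to be a fitted Gaussian or mixture shows that the success rate predicted by the fit can be achieved.

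*Proof.* Fix a policy $\pi$. We construct a controller for $P^\circ$ that simulates a *virtual* run $(\theta_t,\tilde x_t)$ of $\pi$ in $Q$, copies its actions, and keeps $|x_t-\tilde x_t|<R$. We establish four facts:

1. The real noise, summed over a block of steps, is roughly Gaussian.
2. This sum can be split into a regular part and a small remainder with prescribed conditional moments.
3. Feedback keeps those moments bounded while barely disturbing the regular part.
4. The regular parts can drive the virtual run.

**Parameters.** We may assume that $n$ is large and $\mathcal E\le n^{-\varepsilon}$. Then $1/R$ and $\Delta_jR^{2-j}$, for $j\le k+1$, are all at most $n^{-c}$, where $c=\varepsilon2^{-k}/k$. For a large constant integer $p$, put
$$r=n^{-1/p^2},\qquad \ell=\lfloor Rr^2\rfloor,\qquad \delta_j=\max_{i\le j}\Delta_i\ell^{2-i}.$$
Note that $\delta_j=\delta_{k+1}$ for $j>k$. Choose $p>k+1$ so large that
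$$\delta:=\delta_{k+1}+1/\ell\le r^{2p+2d+5},\qquad r^{2^p}\le n^{-k2^k},\qquad r^{-2-3k2^k}\le n^{\varepsilon/2}.\tag{2}$$
Then choose a constant integer $J>p$ with $n^2r^J\le n^{-k2^k}$. The term $j=k+1$ shows that $\mathcal E\ge n^{-k2^k}$.

Let $L=\log n$ and $\mathbb B=\{\xi\in\mathbb R^d:|\xi|\le L\}$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le L^CY$. A quantity is *negligible* if it is uniformly $O(n^{-B})$ for every $B$.

For a measure $\sigma$, let $\hat\sigma(z)=\int e^{z\cdot y}\sigma(dy)$, viewed as a formal power series. A subscript $j$ on a series selects its homogeneous part of degree $j$, and $\|\cdot\|$ is the largest absolute coefficient. Series are truncated at degree $p$ unless degree $J$ is specified.

**The controller.** Let $Q_t$ be the conditional law of the virtual displacement, centered at its mean, and let $\Sigma_t$ be its covariance. Let $\eta_t$ be the real displacement minus that same mean, and let $P_t$ be its conditional law.

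For the analysis, replace $P_t$ by $Q_t$ whenever $|x_t-\tilde x_t|\ge R$. We design the controller for this modified system, which agrees with $P^\circ$ until the distance first reaches $R$. The assumptions of Sec. 3 now give, at all times:

- $P_t$ and $Q_t$ have uniformly bounded exponential moments;
- their $j$-th moments differ by at most $C(\Delta_j+\Delta_1)$, for $j\le p$;
- the eigenvalues of $\Sigma_t$ lie in $[1/C,C]$.

Divide time into $N\le2n/\ell^2$ blocks of $\ell^2$ steps, extending the horizon if necessary. Let $\omega$ denote the virtual states and actions of one block. It determines
$$V=\ell^{-2}\sum_t\Sigma_t,\qquad \Gamma(z)=\prod_t\hat Q_t(z/\ell),$$
the density $\varphi$ of $\mathcal N(0,V)$, and the sum $\ell Z$ of the centered virtual displacements. Put $S=\ell^{-1}\sum_t\eta_t$.

Fix a smooth probability density $\chi_1$ that is positive exactly on the open unit ball. Let $\chi=r^{-d}\chi_1(\cdot/r)$, and let $\rho(u)\propto\exp(-\sqrt{1+r^2|u|^2})$ be a probability density.

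> **Algorithm 2: the controller used in the proof**
>
> Draw independently a remainder $e\sim\chi$ and a reservoir $u\sim\rho$. In each block:
>
> 1. Draw $\omega$, using only $u$, the virtual past and fresh randomness.
> 2. Execute the actions of $\omega$ and observe $S$.
> 3. Split $e+S=\xi+e'$ with $|e'|\le r$.
> 4. Set $e\gets e'$ and $u\gets u-Z+\xi$.

Step 3 may declare failure. From then on, $\xi$ is simply drawn from the density $q$ of Claim 1.1. Before failure, at the end of every block,
$$(x-\tilde x)/\ell=(e+u)-(e_0+u_0).\tag{3}$$
The *public history* consists of $u_0$, all $\omega$ and $\xi$ drawn so far, and the failure indicators. It excludes $e$ and the real positions.

**Claim 1.1.** *Condition on $\omega$ and on everything before the block.*

*(a) The partial sums of $S$ have bounded moments. The event that a given partial sum exceeds $L-2$ in norm contributes negligibly to each of its moments, including the zeroth.*

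*(b) $\|(\mathbb Ee^{z\cdot S}-\Gamma)_j\|\le C\delta_j$ for $1\le j\le p$.*

*(c) If $x\in\mathbb B$ and $f$ is smooth and supported in $B(x,2r)$, then $|\mathbb Ef(S)-\int f\varphi|\lesssim\delta\,\|f\|_{C^{d+4}}\,\varphi(x)$.*

*(d) There is a probability density $q$ on $\mathbb B$, determined by $\omega$, such that $|q/\varphi-1|\lesssim1/\ell$ on $\mathbb B$ and $\hat q-\Gamma$ is negligible through degree $J$.*

*Proof of Claim 1.1.* Let $z\in\mathbb C^d$ have real part $w$ with $|w|\le CL$. Taylor's formula gives
$$\Big|\int e^{z\cdot y/\ell}P_t(dy)-e^{z^\top\Sigma_tz/2\ell^2}\Big|\le C\delta(1+|z|)^3\ell^{-2}.$$
Write $S_t$ and $V_t$ for the partial sums of $S$ and $V$. Taking $z=w$ and multiplying over steps gives $\mathbb Ee^{w\cdot S_t}\le2e^{w^\top V_tw/2}$, which implies (a). Now replace the increments by Gaussian ones, one at a time. Since $|e^{z^\top Hz/2}|\le e^{w^\top Hw/2}$ for $H\succeq0$, we get
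$$\big|\mathbb Ee^{z\cdot S}-e^{z^\top Vz/2}\big|\le C\delta(1+|z|)^3e^{w^\top Vw/2}.\tag{4}$$

For (c), take $w=V^{-1}x$. The Fourier transform of $f(y)e^{-w\cdot y}$ at frequency $v$ is $\lesssim\|f\|_{C^{d+4}}e^{-w\cdot x}(1+|v|)^{-d-4}$. Apply Fourier inversion and (4), and use $e^{-w\cdot x+w^\top Vw/2}\le C\varphi(x)$.

For (b), telescope the formal series:
$$\mathbb Ee^{z\cdot S}-\Gamma=\sum_t\mathbb E\big[e^{z\cdot S_t}(\hat P_t-\hat Q_t)(z/\ell)\big]\prod_{t'>t}\hat Q_{t'}(z/\ell),$$
where $S_t$ sums the steps before $t$. The degree-$i$ coefficients of $(\hat P_t-\hat Q_t)(z/\ell)$ are at most $C\delta_i\ell^{-2}$. The coefficients of the other factors are bounded in expectation, and there are $\ell^2$ terms.

For (d), let $H$ be the degree-$J$ truncation of $\Gamma e^{-z^\top Vz/2}$. The coefficients of $\log\Gamma$ in degree $j\ge3$ are $O(\ell^{2-j})$, so $H=1+O(1/\ell)$. The function $H(-\nabla)\varphi$ has series $\Gamma$ through degree $J$. Restrict it to $\mathbb B$ and normalize. Q.E.D.

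Next, condition only on the public history, including the current $\omega$. Let $\nu$ be the law of $e$, let $\gamma$ be the law of $y=e+S$, and put $g=\hat\nu-\hat\chi$. Drawing $\omega$ does not change $\nu$, because Step 1 uses only public variables. Call $\nu$ *balanced* if it is supported in $B(0,r)$ and $\|g_j\|\le r^{j+1/4}$ for $1\le j\le p$.

**Claim 1.2.** *Suppose $\nu$ is balanced. Let $T_\xi$, $\xi\in\mathbb B$, be a measurable family of polynomials of degree at most $p$ such that*
$$\|T_\xi-\varphi(\xi)\hat\nu\|\lesssim r^{p+1}\varphi(\xi),\qquad \int_{\mathbb B}e^{z\cdot\xi}\,T_\xi\,d\xi-\hat\gamma\ \text{ is negligible}.$$
*Then a randomized rule, failing with negligible probability, splits $y=\xi+e'$ with $\xi\in\mathbb B$ and $|e'|\le r$. Define $T'_\xi\,d\xi=\mathbb E[e^{z\cdot e'};\ \xi\in d\xi,\text{ no failure}]$. Then:*

*(i) $(T'_\xi-T_\xi)/\varphi(\xi)$ is negligible in degrees below $p$;*

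*(ii) it is $\tilde O(r^{p+1})$ in degree $p$;*

*(iii) $\int_{\mathbb B}(T'_\xi-T_\xi)\,d\xi$ is negligible.*

*Proof of Claim 1.2.* We build an approximate joint law of $(\xi,y)$ and then repair its moments.

*An approximate joint law.* The Gram matrix of the monomials under $\chi_1$ is invertible. Hence there is a density $\psi=\chi\cdot(1+H(\cdot/r))$ with $\hat\psi=\hat\nu$, where $H$ is a polynomial of degree at most $p$ with coefficients $O(r^{1/4})$. In particular $\psi\ge\chi/2$. Define
$$\lambda(dy)=\gamma(dy)/(\varphi*\psi)(y).$$
This measure may be singular, but at scale $r$ it resembles Lebesgue measure. For $x\in\mathbb B$ and smooth $f$ supported in the unit ball,
$$\Big|r^{-d}\int f\Big(\frac{y-x}r\Big)\lambda(dy)-\int f\Big|\lesssim r^{p+1}\|f\|_{C^{d+4}}.\tag{5}$$
To see this, note that on $B(x,r)$ the function $\varphi*\psi$ is comparable to $\varphi(x)$ and has derivatives $\lesssim\varphi(x)$. Claim 1.1(c), applied conditionally on $e$, therefore replaces $\gamma$ by $\varphi*\nu$ at a cost $\lesssim\delta r^{-2d-4}\|f\|_{C^{d+4}}$, which (2) allows. The laws $\nu$ and $\psi$ are supported in $B(0,r)$ and share $p$ moments. So $|\varphi*\nu-\varphi*\psi|\lesssim r^{p+1}\varphi(x)$ on $B(x,r)$ by Taylor's formula. This proves (5).

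For $\xi\in\mathbb B$, set
$$\Pi^0(d\xi,dy)=d\xi\,\Pi^0_\xi(dy),\qquad \Pi^0_\xi(dy)=\varphi(\xi)\,\psi(y-\xi)\,\lambda(dy).$$
Its $y$-marginal is at most $\gamma$ and equals $\gamma$ on $|y|\le L-1$. By Claim 1.1(a), the missing part has negligible mass and moments. By (5),
$$\|e^{-z\cdot\xi}\hat\Pi^0_\xi-T_\xi\|\lesssim r^{p+1}\varphi(\xi).\tag{6}$$
Let $E_\xi$ be the part of $\hat\Pi^0_\xi-e^{z\cdot\xi}T_\xi$ of degree below $p$. Then $\|E_\xi\|\lesssim r^{p+1}\varphi(\xi)$, and $\int_{\mathbb B}E_\xi\,d\xi$ is negligible.

*Representing moments locally.* Let $x\in\mathbb B$, and let $a$ be a polynomial of degree below $p$. There is a signed measure $\sigma_{a,x}$ with $\hat\sigma_{a,x}=a$ in degrees below $p$ and
$$|\sigma_{a,x}|\lesssim\|a\|\,r^{1-p-d}\,\mathbf 1_{B(x,r/4)}\,\lambda.\tag{7}$$
Indeed, put $w=(y-x)/r$ and seek $\sigma_{a,x}=r^{-d}\chi_1(4w)H(w)\lambda(dy)$ with $\deg H<p$. The required moments in $w$ are $\lesssim r^{1-p}\|a\|$. By (5), the matrix of this linear system is within $o(1)$ of a fixed positive definite matrix.

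*Routing the errors.* Let $\varphi_{\mathbb B}$ be $\varphi$ conditioned on $\mathbb B$, and put $a_\xi=E_\xi/\varphi_{\mathbb B}(\xi)$. Draw $X,X'$ independently from $\varphi_{\mathbb B}$. Let $X_i=X+\frac im(X'-X)$ with $m=\lceil8L/r\rceil$, so that consecutive points are within $r/4$. Define
$$\Pi^1=\mathbb E\sum_{i=0}^{m-1}\big(\mathrm{Dirac}_{X_{i+1}}-\mathrm{Dirac}_{X_i}\big)\otimes\sigma_{a_X,X_i}.$$
Its $y$-marginal is zero. When it is integrated against $e^{z\cdot y}$, the sum telescopes in degrees below $p$. What remains is the density $\varphi_{\mathbb B}(\xi)\int_{\mathbb B}E_{\xi'}d\xi'-E_\xi$ in $\xi$. Thus $\Pi^1$ cancels the errors $E_\xi$ up to a negligible multiple of $\varphi(\xi)$.

A convex combination of two independent $\mathcal N(0,V)$ vectors has density at most $2^{d/2}\varphi$. So each $X_i$ lies in $\mathbb B$ and has density at most $C\varphi$. By (7),
$$|\Pi^1|\ \lesssim\ m\,r^{p+1}\,r^{1-p-d}\,\varphi(\xi)\,\mathbf 1\{|y-\xi|\le r/2\}\,d\xi\,\lambda(dy)\ \lesssim\ r\,\Pi^0.$$
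Hence $\Pi=\Pi^0+\Pi^1$ is nonnegative and has the same $y$-marginal as $\Pi^0$. Disintegrating it over $\gamma$ gives the rule, with the missing mass declared a failure.

The cancellation proves (i). The correction changes the degree-$p$ moments of $y-\xi$ by $\lesssim r\cdot r^p\varphi(\xi)$, which with (6) proves (ii). Finally, $\int e^{z\cdot\xi}(T'_\xi-T_\xi)\,d\xi$ is negligible, because both terms integrate to $\hat\gamma$ up to negligible error. Together with (i), this proves (iii). Q.E.D.

We now choose the targets $T_\xi$. Define
$$v_p=r,\qquad v_{j-1}=\max\{v_j^2,\ \delta_jr^{1-j}\},\qquad \kappa_j=v_j^2/r,\qquad h_j=v_jr^j.$$
Here $v_j$ is the relative fluctuation of the $j$-th conditional moment in one block. Damping that moment at rate $\kappa_j$ creates a fluctuation $v_j^2$ one degree lower. This repeated squaring is the source of the powers $2^j$ in the theorem. By (2), $v_j\le r$ and $\kappa_j\le r$ for all $j$. Consequently
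$$h_{j-1}=\max\{\kappa_jr^j,\delta_j\},\qquad h_0\le h_1\le\dots\le h_p=r^{p+1}.\tag{8}$$

**Claim 1.3.** *Step 3 can be implemented so that the probability of any failure is negligible and, given the public history, each $\xi$ has density $(1+\tilde O(v_0))\,q$. Moreover, $\sqrt N\,v_0\le Cn^{\varepsilon/2}\mathcal E$.*

*Proof of Claim 1.3.* Declare failure if $\nu$ is not balanced. Otherwise put $\beta=\sum_{j=1}^p\kappa_jg_j$, and find a vector $b$ of polynomials of degree below $p$ such that
$$b\cdot\nabla\Gamma=\hat\gamma-(\hat\nu-\beta)\Gamma.\tag{9}$$
The right side has no constant term. Apply Claim 1.1(b), multiply by $e^{z\cdot e}$ and average. With (8), this shows that the degree-$j$ part of the right side is $O(h_{j-1})$.

Since $\nabla\Gamma=Vz+\text{higher terms}$, we can solve (9) degree by degree. For $H$ homogeneous of degree $j+1$, Euler's identity shows that $b_j=V^{-1}\nabla H/(j+1)$ solves $b_j\cdot Vz=H$. We obtain $\|b_j\|\le Ch_j$.

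Apply Claim 1.2 with
$$T_\xi=q(\xi)\,(\hat\nu-\beta+b\cdot\xi).$$
Its hypotheses follow from (8), (9) and Claim 1.1(d). The constant term of $T'_\xi$ is $q(\xi)(1+b_0\cdot\xi+\text{negligible})$. This gives the stated density of $\xi$.

The next conditional law of the remainder has series $T'_\xi/(T'_\xi)_0$. By Claim 1.2(iii), its mean is $\hat\nu-\beta$ up to negligible error. Hence, by parts (i) and (ii),
$$g_j^{\mathrm{next}}=(1-\kappa_j)g_j+\Xi_j,\qquad\|\Xi_j\|\lesssim h_j,$$
where $\Xi_j$ has negligible conditional mean. Set $\Xi_j=0$ from the first failure on. Initially $g=0$. Apply Azuma's inequality to the geometrically weighted sums of the $\Xi_j$, with a union bound over blocks. Outside an event of negligible probability,
$$\|g_j\|\lesssim h_j/\sqrt{\kappa_j}=r^{j+1/2}$$
in every block. So $\nu$ stays balanced.

It remains to bound $v_0$. Unrolling its definition gives
$$v_0=\max\Big\{r^{2^p},\ \max_{j\le p}(\delta_jr^{1-j})^{2^{j-1}}\Big\}.$$
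Let $\vartheta=\max_{j\le k+1}\delta_j^{2^{j-1}}$, so that $\vartheta\ge n^{-k2^k}\ge r^{2^p}$. Terms with $j\le k+1$ are at most $r^{-k2^k}\vartheta$. For $j\ge k+2$, (2) gives $\delta_jr^{1-j}\le\delta_{k+1}^{1/2}$, so those terms are at most $\vartheta$. Since $\ell\ge Rr^2/2$, we have $\vartheta\le Cr^{-2k2^k}\mathcal ER/\sqrt n$ and $\sqrt N\le Cr^{-2}\sqrt n/R$. The last inequality of (2) finishes the proof. Q.E.D.

Call the process *ideal* if each $\xi$ is instead drawn exactly from $q$.

**Claim 1.4.** *Step 1 can be implemented so that, in the ideal process, the virtual run is within $CNr^{J+1}$ in total variation of a run of $\pi$ in $Q$. After each block, the law of $u$ is within the same distance of $\rho$.*

*Proof of Claim 1.4.* Fix the virtual past, and let $\mathbb Q$ be the correct law of the next block $\omega$. Under $\mathbb Q$, the partial sums of $Z$ satisfy $\mathbb Ee^{w\cdot Z_t}\le e^{C|w|^2}$ for $|w|\le CL$. So Claim 1.1(a) holds for them too.

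Let $H_\omega$ be the degree-$J$ truncation of $1/\Gamma$, and put $\rho_\omega=H_\omega(-\nabla)\rho$. The coefficients of $H_\omega$ are bounded, and $|\partial^\alpha\rho|\le C_\alpha r^{|\alpha|}\rho$. Thus $\rho_\omega=(1+O(r))\rho$ is a probability density.

Each factor of $e^{z\cdot Z}/\Gamma$ has conditional mean one, so $\mathbb E_{\mathbb Q}[e^{z\cdot Z}H_\omega]=1$ through degree $J$. Also $H_\omega\hat q=1$ through degree $J$, up to negligible error. Taylor-expanding the translates of $\rho$ and its derivatives to total order $J$ gives
$$\big\|\mathbb E_{\mathbb Q}\,\rho_\omega(\cdot-Z)-\rho\big\|_{L^1}\le Cr^{J+1},\qquad\|\rho_\omega*q-\rho\|_{L^1}\le Cr^{J+1}.\tag{10}$$

In Step 1, draw $\omega$ from its conditional law given $u$ under the joint law $\mathbb Q(d\omega)\,\rho_\omega(u-Z)\,du$. Suppose that $u\sim\rho$ independently of the virtual past. By the first bound in (10), the pair $(\omega,u-Z)$ has law within $Cr^{J+1}$ of $\mathbb Q(d\omega)\rho_\omega$. By the second, $(\omega,u-Z+\xi)$ has law within $Cr^{J+1}$ of $\mathbb Q\otimes\rho$. Induction over blocks proves the claim. Q.E.D.

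We can now finish the proof of Thm. 1. Compare the actual and ideal laws of the sequence $(u_0,\omega_1,\xi_1,\omega_2,\xi_2,\dots)$. They use the same kernels for the $\omega_i$. By Claim 1.3, each $\xi_i$ contributes $\tilde O(v_0^2)$ to their relative entropy. By Pinsker's inequality, their total variation distance is $\tilde O(\sqrt Nv_0)\le Cn^\varepsilon\mathcal E$.

Combine this with Claims 1.1(a), 1.3 and 1.4, and recall that $N^2r^{J+1}\le C\mathcal E$. With probability at least $V_Q^\pi(\mathcal T)-Cn^\varepsilon\mathcal E$, all of the following hold:

- the virtual run succeeds, and Step 3 never fails;
- $|u|\le L^2/r$ at every block boundary;
- all partial sums of $S$ and $Z$ have norm at most $L$.

On this event, (3) gives
$$|x_t-\tilde x_t|\le\ell\,(2L^2/r+2r+2L)<R\qquad\text{for all }t\le n.$$
So the modification of $P^\circ$ is never used, and the real run succeeds in $\mathcal T^R$. Take the supremum over $\pi$ and apply (1). ∎

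The lower bound needs neither an adversary nor state-dependent noise.

**Theorem 2 (Every tolerance is necessary).** *Fix $\varepsilon>0$ and $1\le j\le k+1$. Let $n^\varepsilon\le R\le\sqrt n$, and suppose that $\Delta=n^\varepsilon\tau_j$ is below a sufficiently small constant depending on $k$. There are a task $\mathcal T$ with $d=1$ and systems $P_\alpha$, $\alpha\in[0,1]$, with i.i.d. noise such that:*

*(a) the first $k+1$ noise moments are those of $\mathcal N(0,1)$, except that the $j$-th is larger by $\alpha\Delta$;*

*(b) $V^*_{P_\alpha}(\mathcal T)\ge1-Cn^{-\varepsilon/2}$ for every $\alpha$;*

*(c) $\int_0^1V^\pi_{P_\alpha}(\mathcal T^R)\,d\alpha\le Cn^{-\varepsilon/4}$ for every policy $\pi$.*

All these systems are consistent with the standard Gaussian model. For $j\le k$, its only nonzero error bound is $\Delta_j=\Delta$. For $j=k+1$, all its $k$ moments are exact.

*Proof.* Take $\mu=0$. Let $\phi$ be a polynomial restricted to $[-1,1]$ with $\int y^i\phi(y)\,dy=\mathbf 1\{i=j\}$ for $0\le i\le k+1$. The noise density of $P_\alpha$ is the standard normal density plus $\alpha\Delta\phi$. It is nonnegative for small $\Delta$, and (a) holds.

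Let $\mathcal H$ be the inverse of convolution with $\mathcal N(0,1)$, acting on polynomials. For monic $F$ of degree $j$,
$$\mathbb E_\alpha(\mathcal HF)(e+\zeta)=F(e)+\alpha\Delta.\tag{11}$$

Write $\tau=\tau_j$ and $\sigma=(R^2/n)^{2^{-j}}$. For $1\le i\le j$, put
$$\kappa_i=R^{-2}\sigma^{2^{j-i}},\qquad B_i=R^{j-i}\sigma^{1-2^{j-i}}.$$
Then $B_j=1$, and $B_i=B_{i+1}/\sqrt{\kappa_i}\ge R$ for $i<j$. Since $\kappa_i\ge\kappa_1=1/(R\sqrt n)$, we also have
$$\kappa_iB_iR^i=\tau,\qquad B_iR^i\le\tau R\sqrt n\le\tau n.\tag{12}$$

The robot has a position $y$, coordinates $f_0,\dots,f_{j-1}$ that encode $F(e)=e^j+\sum_{i<j}f_ie^i$, and a register $w$. These and the object position $x$ start at zero. The object moves by noise alone. A move $a\in\mathbb R$ acts by
$$y\gets y+a,\qquad F(e)\gets(\mathcal HF)(e+a)-\sum_{i=1}^{j-1}\kappa_if_ie^i.$$
The first action also sets $w$, which cannot be changed later. Formally, $w$ increases by a second action component times a flag, and the flag starts at one and is then reset to zero. These dynamics are polynomial. The task is
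$$\mathcal F=\{|x-y|\le R,\ \ |f_i|\le n^{\varepsilon/2}B_i\text{ for }1\le i<j\},\qquad \mathcal G=\{|f_0-w|\le n^{1+3\varepsilon/4}\tau\}.$$
The robot must follow the object, and it must commit in advance to where $f_0$ will end.

**Claim 2.1.** *Under any policy in $P_\alpha$, the probability of staying in $\mathcal F^R$ and ending with $|f_{0,n}-\alpha\Delta n|>n^{1+3\varepsilon/4}\tau$ is at most $Cn^{-\varepsilon/2}$.*

*Proof of Claim 2.1.* Let $e_t=x_t-y_t$, so that $e_{t+1}+a_t=e_t+\zeta_t$. By (11),
$$F_{t+1}(e_{t+1})=F_t(e_t)+\alpha\Delta+D_t-\sum_{i=1}^{j-1}\kappa_if_{i,t}\,e_{t+1}^i,$$
where $D_t$ is a martingale difference. In $\mathcal F^R$ we have $|e_t|\le3R$ and $|f_{i,t}|\le2n^{\varepsilon/2}B_i$. While the run stays there, (12) gives three bounds:

- the last sum is $O(n^{\varepsilon/2}\tau)$;
- the conditional standard deviation of $D_t$ is $O(n^{\varepsilon/2}\sum_{i=1}^jB_iR^{i-1})=O(n^{\varepsilon/2}\tau\sqrt n)$;
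- $|F_n(e_n)-f_{0,n}|=O(n^{1+\varepsilon/2}\tau)$.

Sum over $t$, and apply Chebyshev's inequality to $\sum_tD_t$ stopped on leaving $\mathcal F^R$. Q.E.D.

**Claim 2.2.** *The moves $a_t=e_t$ keep the state in $\mathcal F$ except with negligible probability.*

*Proof of Claim 2.2.* For $t\ge1$ we have $a_t=e_t=\zeta_{t-1}$, which is independent of $F_0,\dots,F_t$. Put $f_j=1$. By (11), for $1\le i<j$,
$$f_{i,t+1}=(1-\kappa_i)f_{i,t}+D_{i,t},\qquad|D_{i,t}|\le C(1+|a_t|)^j\sum_{i'>i}|f_{i',t}|.$$
The $D_{i,t}$ with $t\ge1$ are martingale differences, and $D_{i,0}=O(1)$.

Burkholder's inequality states that $\|\sum_tY_t\|_m^2\le C_m\sum_t\|Y_t\|_m^2$ for martingale differences $Y_t$ and $m\ge2$. By downward induction on $i$, it gives
$$\sup_t\|f_{i,t}\|_m\le C_mB_{i+1}/\sqrt{\kappa_i}=C_mB_i.$$
Apply Markov's inequality with large $m$ and a union bound. The same argument gives $|e_t|\le n^\varepsilon\le R$. Q.E.D.

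A policy that knows $\alpha$ sets $w=\alpha\Delta n$ and uses the moves of Claim 2.2. By Claim 2.1 it satisfies (b).

For (c), note that $R\le\tau n$ by (12). Outside the event of Claim 2.1, success in $\mathcal T^R$ forces $|w-\alpha\Delta n|\le Cn^{-\varepsilon/4}\Delta n$. The register is set before any observation, so its law does not depend on $\alpha$. For each $w$, the admissible values of $\alpha$ have measure $O(n^{-\varepsilon/4})$. ∎

## 6 Consequences for model learning

### 6.1 When a single Gaussian is enough

Take $k=2$ and $R=n^{1/10+\varepsilon}$ with $\varepsilon$ small. Then $\tau_2=n^{-1/5+\varepsilon/2}$ and $\tau_3=n^{5\varepsilon/4}$. If $\Delta_1\le n^{-1/2-\varepsilon}$ and $\Delta_2\le n^{-1/5}$, we have $\mathcal E\le n^{-\varepsilon}$. Thm. 1, applied with $\varepsilon/2$, shows that the loss of MRDP vanishes, whatever the modes of the true noise and however they vary with the state.

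At clearance $n^{1/10-\varepsilon}$, Thm. 2 shows that even the exact mean and covariance are insufficient for any planner. With $k$ moments, the equation $\tau_{k+1}=1$ puts the threshold at
$$R=n^{1/((k-1)2^{k+1}+2)}.$$
This answers the question raised in [1], in the worst case over tasks. Non-Gaussian structure must be learned below the $n^{1/10}$ threshold, and can be ignored above it.

### 6.2 How much data is needed

Suppose that the displacement law depends only on which of a fixed finite set of motion primitives is used. Suppose also that each law has an exponential moment and a nonsingular covariance. Collect $n^{1+\varepsilon}$ samples per primitive, and use the empirical mean and central moments as the model, with $K$ a large enough constant.

By Chebyshev's inequality, with probability $1-o(1)$ the true system is consistent with $\Delta_j=n^{-1/2-\varepsilon/4}$ for $j\le k$. Take $R=n^\varepsilon$, and choose the constant $k$ so that $\tau_{k+1}\ge n$. Since $\tau_j\ge n^{-1/2}$ for all $j$, we get $\mathcal E\le n^{-\varepsilon/4}$. One dataset therefore gives vanishing loss on all tasks simultaneously, and the exponent of its size does not depend on $d$.

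This exponent is optimal. In Thm. 2 with $j=1$, one sample from $P_\alpha$ has relative entropy $O(n^{2\varepsilon-1})$ with respect to $P_0$. A dataset of $n^{1-3\varepsilon}$ samples is thus within $o(1)$ in total variation of one that does not depend on $\alpha$. By part (c), every policy learned from it has average success probability $o(1)$.

## 7 Conclusion

For planning with clearance under non-degenerate noise, the adequacy of a transition model is decided by a short list of moment errors. We have identified the tolerance for each of them, and shown that robust dynamic programming attains all the tolerances at once without knowing the noise law.

The results are asymptotic, with constants that we have not optimized. They concern the information a planner needs and not its running time. Thm. 2 locates the point at which planning fails, but does not show that the loss in Thm. 1 is optimal below that point. The tolerances for degenerate noise remain open.
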